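\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\oP}{$\mathcal{P}$\xspace}
\newcommand{\oN}{$\mathcal{N}$\xspace}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\mg}{\mathcal{G}^-}
\newcommand{\nim}[1]{{*#1}}
\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\Wait}{Wait}
\DeclareMathOperator{\Open}{Open}
\DeclareMathOperator{\Next}{Next}
\DeclareMathOperator{\Free}{Free}
\newcommand{\CGG}{\textsc{Closed Geodetic Game}\xspace}
\newcommand{\SCH}{\textsc{Scheduling}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{claim}[theorem]{Claim}

\title{The Closed Geodetic Game: avoidance is PSPACE-complete on cacti}
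\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the \CGG of Buckley and Harary, two players take turns selecting a new vertex of a graph that lies on no shortest path between previously selected vertices. The last player to move wins the \emph{achievement} game and loses the \emph{avoidance} game. Dailly, Gahlawat and Myint solved the achievement game in polynomial time on block graphs and on cacti.

We determine the complexity of the avoidance game on both classes. On a connected block graph, the two games have the same winner unless there is a universal vertex, and avoidance remains polynomial. On cacti, the avoidance game is PSPACE-complete, even when no vertex is selected initially and every cycle has length at most~100. Both results also hold for the closed hull game.
\end{abstract}

\section{Introduction}

\subsection{Geodetic games and their complexity}

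Let $S$ be a set of vertices of a finite simple graph $G$. Its \emph{geodetic closure} $(S)$ consists of $S$ and of the vertices of all shortest paths with both ends in $S$. The set $S$ is \emph{convex} if $(S)=S$, and \emph{geodetic} if $(S)=V(G)$.

Harary~\cite{harary} proposed in 1984 a family of games in which two players build a geodetic set together. We study the \CGG of Buckley and Harary~\cite{buckley}. Starting from $S=\emptyset$, the players take turns adding to $S$ a vertex outside $(S)$, until $S$ is geodetic. The player who completes the set wins the \emph{achievement} (or normal) game, and loses the \emph{avoidance} (or mis\`ere) game. Replacing $(S)$ by the smallest convex set containing $S$ gives the \emph{closed hull game}.

Ara\'ujo \emph{et al.}~\cite{araujo} solved the achievement game on trees. They also proved that the closed hull game is PSPACE-complete under both conventions, on graphs of diameter two. Costa, Almeida and Sampaio~\cite{costa} extended this hardness to other convexities, and record the corresponding question for \CGG as open. A variant in which the players compete over the number of moves is PSPACE-complete on graphs of diameter four~\cite{fun}.

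The closest work to ours is that of Dailly, Gahlawat and Myint~\cite{dailly}. They solve the achievement game in polynomial time on \emph{block graphs}, whose blocks are cliques, and on \emph{cacti}, whose blocks are edges and cycles. In these graphs, a position splits at articulation points into independent parts, and only polynomially many parts can occur. The Sprague-Grundy theory then combines the values of the parts.

\subsection{The avoidance game on block graphs and cacti}

The splitting of~\cite{dailly} does not depend on the winning convention. It is therefore natural to expect that it also solves the avoidance game, perhaps with a correction near the end of play, as for mis\`ere \textsc{Nim}. This is what happens on block graphs. Recall that a vertex is \emph{universal} if it is adjacent to all the others.

\begin{theorem}
\label{thm-block}
On a connected block graph, the achievement and avoidance versions of \CGG have the same winner if and only if there is no universal vertex. In particular, the avoidance game is solvable in polynomial time on connected block graphs.
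\end{theorem}

Our main result is that on cacti no efficient correction exists, unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{theorem}
\label{thm-main}
Deciding whether the first player wins the avoidance version of \CGG, starting from $S=\emptyset$, is PSPACE-complete on connected cacti whose cycles have length at most~$100$.
\end{theorem}

We are not aware of an earlier hardness result for the avoidance version of \CGG, even on general graphs. On block graphs and cacti the geodetic closure is convex (Lemma~\ref{lem-split}), so both theorems hold for the closed hull game as well. Thus the mis\`ere hardness result of~\cite{araujo} persists on outerplanar graphs with blocks of bounded size.

A jump in complexity between the two conventions is known for \textsc{Undirected Vertex Geography}~\cite{renault}. Here, the difficulty lies in adding up independent parts. Sums of partizan games are hard by a theorem of Morris~\cite{morris}. The nim-sum serves as a channel between summands in the NP-hardness proof of Burke \emph{et al.}~\cite{burke} for sums of partizan superstars, and it plays a similar role below. Our summands are impartial, and they have to be cacti, in which every uncovered vertex can be selected at any time. Most of the work goes into controlling all those moves.

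\subsection{Game definitions}

We refer to~\cite{conway,siegel} for impartial games. A position is identified with its set of \emph{options}, and is \emph{terminal} if it has none. A move in the \emph{sum} $X+Y$ is a move in exactly one of $X$ and $Y$. The \textsc{Nim} heap $\nim{c}$ has options $\nim{0},\ldots,\nim{(c-1)}$.

The \emph{value} $\gr(X)$ always means the normal-play Sprague-Grundy value: it is the least nonnegative integer (the $\mex$) missing from the values of the options of $X$. It satisfies $\gr(X+Y)=\gr(X)\oplus\gr(Y)$, where $\oplus$ is the bitwise XOR. The player to move loses the achievement game exactly when the value is~$0$.

In contrast, \textbf{outcomes always refer to the avoidance game}. A position is \oP if it is not terminal and all its options are \oN; otherwise it is \oN. By induction, for every $X$ there is exactly one $c$ such that $X+\nim{c}$ is \oP. This is the \emph{mis\`ere value} $\mg(X)$. It equals $1$ if $X$ is terminal, and otherwise it is the $\mex$ of the mis\`ere values of the options.

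\begin{notation}
We write $X'$ for an arbitrary option of $X$, and $X^\circ$ for either $X$ or an option of $X$. We set $\Delta(X)=\{\gr(X)\oplus\gr(X')\}$, so that $\Delta(X+Y)=\Delta(X)\cup\Delta(Y)$. Intervals $[a,b)$ consist of integers, and $Z\oplus a$ and $a+Z$ are taken elementwise for a set $Z$ of integers. Finally, $D(x)=[0,x)\oplus x$. This is the union of the intervals $[k,2k)$ over the powers of two $k$ in the binary expansion of $x$.
\end{notation}

\subsection{Structure of the paper}

Section~\ref{sec-general} contains the general tools, and Section~\ref{sec-block} applies them to block graphs. In Section~\ref{sec-gadgets}, we build cacti whose options have prescribed values. Section~\ref{sec-scheduling} introduces a scheduling game and shows that it is PSPACE-hard. In Section~\ref{sec-hardness}, we simulate that game on a cactus and prove Theorem~\ref{thm-main}.

\section{General results and tame positions}
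\label{sec-general}

From now on, every graph is connected and each of its blocks is a clique or a cycle. The vertices of $(S)$ are called \emph{covered}. The second part of the next lemma is the splitting used in~\cite{araujo,dailly}. We need it as an identity between positions, and not only between their values.

\begin{lemma}
\label{lem-split}
For every nonempty $S$, the set $(S)$ is convex, so a position depends only on its covered vertices. If $G$ consists of two graphs sharing a single vertex, and this vertex is covered, then the position on $G$ is the sum of the positions on the two graphs.
\end{lemma}

\begin{proof}
Every subset of a clique is convex. In a cycle of length $\ell$, consider the arcs between consecutive vertices of $S$. If all have length at most $\ell/2$, then the whole cycle is covered. Otherwise, $(S)$ is an arc of length less than $\ell/2$, which is convex.

In general, a shortest path is a concatenation of shortest paths inside blocks, joined at the articulation points that separate its ends. Hence a nonempty set is convex if and only if it is connected and meets every block in a convex set. The set $(S)$ is connected. For a block $B$, map each vertex of $S$ to its nearest vertex in $B$. If the image is a single vertex, then $(S)$ meets $B$ in at most that vertex. Otherwise, $(S)$ meets $B$ in the closure of the image. So $(S)$ is convex.

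Selecting $v$ therefore replaces the covered set $C$ by the smallest convex set containing $C\cup\{v\}$. A set containing the shared vertex is convex if and only if it is convex on both sides, which gives the second statement.
\end{proof}

A \emph{rooted graph} stands for the position in which only its root is selected. By Lemma~\ref{lem-split}, identifying the roots of $A$ and $B$ gives the sum $A+B$. Let $E(A)$ be obtained by joining a new root to the root of $A$ (see Figure~\ref{fig-gadgets}). The options of $E(A)$ are exactly the positions $A^\circ$. In particular, a path with $c$ edges rooted at an end is $\nim{c}$.

Call a position \emph{fickle} if it can be played to the end in such a way that every move changes the value by $\oplus 1$, and \emph{firm} otherwise. Terminal positions are fickle, and fickle positions have value $0$ or $1$. A position $X$ is \emph{tame} if all its options are tame and:
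\begin{itemize}
\item[(T1)] if $X$ is fickle, then all its options of value $0$ or $1$ are fickle;
\item[(T2)] if $X$ is firm and has a fickle option, then it has fickle options of both values $0$ and $1$.
\end{itemize}
This is a narrow form of Conway's tameness~\cite{conway}, studied under the name \emph{miserable} by Gurvich and Ho~\cite{gurvich}. The first two items below are classical, and we include their short proofs.

\begin{lemma}
\label{lem-tame}
\leavevmode
\begin{enumerate}
\item[(i)] A sum is fickle if and only if all its summands are. A sum of tame positions is tame.
\item[(ii)] A tame position is \oP if and only if it is fickle of value $1$ or firm of value $0$.
\item[(iii)] If $A$ is tame, then so is $E(A)$, and $E(A)$ is firm unless $A$ is terminal.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A play of $X+Y$ interleaves a play of $X$ and a play of $Y$, which gives the first statement. Let $X$ and $Y$ be tame. The options of $X+Y$ are tame by induction. If $X+Y$ is fickle and $\gr(X'+Y)\leq 1$, then $\gr(X')\leq 1$, so $X'+Y$ is fickle. If $X+Y$ is firm and $X'+Y$ is fickle, then $Y$ is fickle and $X$ is firm, so (T2) for $X$ gives (T2) for $X+Y$. Moves in $Y$ are symmetric.

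(ii) By (T1) and (T2), no move joins two positions of the listed kinds, and no listed position is terminal. A nonterminal fickle position of value $0$ has a fickle option of value $1$. A firm position of positive value has an option of value $0$; either this option is firm, or (T2) gives a fickle option of value $1$.

(iii) If $A$ is terminal, then $E(A)=\nim{1}$, which is tame and fickle. If $A$ is fickle and not terminal, then $E(A)$ has fickle options of both values. If $A$ is firm, then $E(A)$ has the same fickle options as $A$, hence none or both values. In the last two cases, $E(A)$ is firm and satisfies (T2).
\end{proof}

In particular, \textsc{Nim} heaps are tame, and $\mg(X)=\gr(X)$ when $X$ is tame and firm. Our constructions are rooted, whereas the game starts with no selected vertex. The following lemma will let us remove the root.

\begin{lemma}
\label{lem-root}
Let $A$ be a rooted graph on $n$ vertices, and let $\mu$ be the number of distinct mis\`ere values among the positions $A^\circ$. Attach a path with $L\geq 3n+2$ edges at the root, and then forget the root. The first player wins the avoidance game on the resulting graph if and only if $L-\mu$ is odd.
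\end{lemma}

\begin{proof}
Let $v_0,\ldots,v_L$ be the path, where $v_0$ is the root of $A$. The set $M$ of the mis\`ere values of the positions $A^\circ$ is contained in $[0,n+1)$, since these positions have fewer than $n$ options.

Suppose that the first player selects a vertex of $A$ other than $v_0$. Let $A'$ be the corresponding option of $A$, and let $c=\mg(A')$. The second player selects $v_{L-c}$ and leaves $A'+\nim{c}$, which is \oP. So this first move loses.

Selecting $v_i$ leaves $E^i(A)+\nim{(L-i)}$, and thus wins if and only if $f(i)=i+\mg(E^i(A))$ equals $L$. We have $f(0)<L$. For $i\geq 1$, the options of $E^i(A)$ are the positions $A^\circ$ and the $E^j(A)$ with $1\leq j<i$. Hence $\mg(E^i(A))$ is the $i$-th nonnegative integer outside $M$. It follows that $f$ is increasing for $i\geq 1$, and that $f(i)=2i+\mu-1$ for $i\geq n+1$. As $f(n+1)\leq 3n+2\leq L$, the function $f$ takes the value $L$ exactly when $L-\mu$ is odd.
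\end{proof}

\section{Block graphs}
\label{sec-block}

\begin{proof}[Proof of Theorem~\ref{thm-block}]
Consider a clique containing the root, with rooted graphs $A_1,\ldots,A_k$ attached at its other vertices. Since every subset of a clique is convex, this position is $E(A_1)+\cdots+E(A_k)$. By induction and Lemma~\ref{lem-tame}, every rooted block graph is tame, and it is fickle exactly when its root is universal.

If $G$ has no universal vertex, then every first move leaves a tame and firm position. Under either convention, the move wins if and only if this position has value $0$. So the two games have the same winner.

Suppose now that $G$ has $n$ vertices, one of which is universal. Selecting a universal vertex leaves $n-1$ copies of $\nim{1}$. Selecting any other vertex leaves some copies of $\nim{1}$ and one summand $E(A)$, where $A$ is a nonempty sum of copies of $\nim{1}$. This position has value $2$ or $3$, so the move loses under both conventions. Hence the first player wins the achievement game if and only if $n$ is odd, and the avoidance game if and only if $n$ is even.

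The last statement follows since the achievement game is polynomial on block graphs~\cite{dailly}.
\end{proof}

\section{Cacti with prescribed options}
\label{sec-gadgets}

In the reduction, values below $16$ carry information, and any move to a total value of at least $16$ will lose. A rooted cactus $I$ is \emph{inert} if it is tame and fickle and $\Delta(I)\subseteq\{1\}\cup[16,\infty)$. The heap $\nim{1}$ is inert, and so is any sum of inert cacti. A \emph{padding} is a sum of inert cacti and rooted odd cycles. For $x\geq 2$, an \emph{$x$-filler} is a padding $F$ with $\gr(F)=0$ and $\Delta(F)=[1,x)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=1.8pt},rt/.style={circle,draw,fill=black,inner sep=1.8pt}]
\begin{scope}
\draw (0,1.45) ellipse (0.55 and 0.45);
\node at (0,1.5) {$A$};
\draw (0,0)--(0,1);
\node[rt] at (0,0) {};
\node[v] at (0,1) {};
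\node at (0,-0.55) {$E(A)$};
\end{scope}
\begin{scope}[xshift=4.2cm]
\draw (-1.5,0.9) ellipse (0.8 and 0.42);
\node at (-1.55,0.9) {$A+F_x$};
\draw (1.25,0.9) ellipse (0.55 and 0.42);
\node at (1.3,0.9) {$F_x$};
\draw (0,0)--(-0.7,0.9)--(0,1.8)--(0.7,0.9)--cycle;
\node[rt] at (0,0) {};
\node[v] at (-0.7,0.9) {};
\node[v] at (0.7,0.9) {};
\node[v] at (0,1.8) {};
\node at (0,-0.55) {$Q_x(A)$};
\end{scope}
\begin{scope}[xshift=9cm]
\draw (-1.25,1.3) ellipse (0.55 and 0.42);
\node at (-1.3,1.3) {$F_p$};
\draw (1.25,1.3) ellipse (0.55 and 0.42);
\node at (1.3,1.3) {$F_p$};
\draw (0,0)--(-0.7,0.5)--(-0.7,1.3)--(0,1.8)--(0.7,1.3)--(0.7,0.5)--cycle;
\node[rt] at (0,0) {};
\node[v] at (-0.7,0.5) {};
\node[v] at (0.7,0.5) {};
\node[v] at (-0.7,1.3) {};
\node[v] at (0.7,1.3) {};
\node[v] at (0,1.8) {};
\node at (0,-0.55) {$H(p,1)$};
\end{scope}
\end{tikzpicture}
\caption{The basic constructions. The root is black, and each ellipse is a cactus attached by its root.}
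\label{fig-gadgets}
\end{figure}

\subsection{Fillers}

The values of the positions on a cycle were computed in~\cite{dailly}. We also need that a rooted odd cycle has no effect on outcomes.

\begin{lemma}
\label{lem-odd}
For $x\geq 2$, the rooted cycle $C$ of length $2x-1$ has options $\nim{1},\ldots,\nim{(x-1)}$. It is a tame and fickle $x$-filler. For every position $Y$, the positions $Y+C$ and $Y$ have the same outcome.
\end{lemma}

\begin{proof}
A move in $C$ covers an arc, of any length $i\in[1,x)$. From there, a move either extends the arc to any length in $[i+1,x)$ or covers the cycle, and covering the cycle is always possible. So an arc of length $i$ is the position $\nim{(x-i)}$. The second statement follows.

We prove the last one by induction on $Y$. If $Y$ is terminal, then $C$ has the \oP option $\nim{1}$. If $Y$ has a \oP option $Y'$, then $Y'+C$ is \oP. If $Y$ is \oP, then every $Y'+C$ is \oN, and every $Y+\nim{c}$ with $c\geq 1$ has the \oP option $Y$.
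\end{proof}

Thus all paddings are tame and fickle. For $2\leq x\leq 32$, let $F_x$ be the rooted cycle of length $2x-1$. We will define fillers $F_x$ for some larger $x$ without using long cycles.

Once $F_x$ is defined, let $Q_x(A)$ be a rooted $4$-cycle with $A+F_x$ attached at one neighbour of the root and $F_x$ attached at the other. Selecting the vertex opposite the root gives the \emph{main option} $A+F_x+F_x$. All the other moves give \emph{secondary options}.

\begin{lemma}
\label{lem-square}
Let $A$ be tame, let $\Sigma=\big([0,x)\cup\Delta(A)\big)\oplus\gr(A)$, and let $y=\mex\Sigma$. The secondary options of $Q_x(A)$ are tame and firm, and each has a summand of value $x$ or $y$. Their set of values is
\[
(\Sigma\oplus x)\cup\big([0,x)\oplus y\big).
\]
\end{lemma}

\begin{proof}
Selecting a vertex of the attached copy of $A+F_x$ covers one edge of the $4$-cycle. After that, selecting the vertex opposite the root, or any vertex of the other attached graph, covers the whole $4$-cycle. So the resulting position is $(A+F_x)^\circ+E(F_x)$. Symmetrically, the remaining secondary options are the positions $F_x^\circ+E(A+F_x)$. The positions $(A+F_x)^\circ$ and $F_x^\circ$ have sets of values $\Sigma$ and $[0,x)$, so $\gr(E(A+F_x))=y$ and $\gr(E(F_x))=x$. Tameness and firmness follow from Lemma~\ref{lem-tame}.
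\end{proof}

On a fickle position, $Q_x$ overwrites the small elements of $\Delta$ and translates the large ones.

\begin{lemma}
\label{lem-shift}
Let $A$ be tame and fickle, let $x$ be even, and let $k>x$ be a power of two such that $\Delta(A)\cap[x,k)=\emptyset$. Put $Z=\Delta(A)\cap[k,\infty)$. Then $Q_x(A)$ is tame and fickle, has value $\gr(A)\oplus 1$, and
\[
\Delta(Q_x(A))=\{1\}\cup D(x)\cup(Z\oplus x\oplus 1).
\]
\end{lemma}

\begin{proof}
In Lemma~\ref{lem-square}, we have $\Sigma=[0,x)\cup(Z\oplus\gr(A))$ and $y=x$. The secondary options thus have set of values $D(x)\cup(Z\oplus\gr(A)\oplus x)$, which contains neither $0$ nor $1$. The main option is tame and fickle, of value $\gr(A)$. So $Q_x(A)$ has value $\gr(A)\oplus 1$, is fickle, and satisfies (T1). The formula follows since $D(x)\oplus 1=D(x)$.
\end{proof}

For each power of two $k\geq 32$ in turn, define
\[
B_k=Q_k(\nim{0})\qquad\text{and}\qquad F_{2k}=F_k+B_k+\nim{1}.
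\]
By Lemma~\ref{lem-shift}, $B_k$ is inert of value $1$, with $\Delta(B_k)=\{1\}\cup[k,2k)$. Hence $F_{2k}$ is a $2k$-filler. It consists of three copies of $F_k$ and a bounded number of other vertices, so $F_k$ has $O(k^2)$ vertices.

\subsection{Isolating one value}

For a power of two $p$ and an integer $s$ with $1\leq s\leq p-2$, let $H(p,s)$ be a rooted cycle of length $2s+4$, with a copy of $F_p$ attached at each of the two neighbours of the vertex opposite the root.

\begin{lemma}
\label{lem-even}
The cactus $H(p,s)$ is tame and fickle, of value $1$. The set of values of its options is $\{0\}\cup[p,2p+s)$.
\end{lemma}

\begin{proof}
Put $d=s+2$ and $F=F_p$. Denote the vertices of the cycle by $c_i$, with $i$ modulo $2d$, so that $c_0$ is the root and the fillers are attached at $c_{d-1}$ and $c_{-(d-1)}$. For $0\leq i,j\leq d-2$ with $i+j\leq d-1$, let $H_{i,j}$ be the position in which exactly $c_{-j},\ldots,c_i$ are covered. Its options are:
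\begin{itemize}
\item the positions $H_{i',j}$ with $i'>i$ and $H_{i,j'}$ with $j'>j$;
\item the position $F+F$, obtained for instance by selecting $c_d$;
\item the positions obtained by selecting a vertex of the filler at $c_{d-1}$, which are the $F^\circ+F$ if $j\geq 1$ and the $F^\circ+E(F)$ if $j=0$;
\item the same for the other filler, with $i$ in place of $j$.
\end{itemize}
The positions $F^\circ+F$ have set of values $[0,p)$, and the positions $F^\circ+E(F)$ have set of values $[p,2p)$. Downward induction on $i+j$ first gives
\[
\gr(H_{i,j})=p+(d-1-i-j)<2p\qquad\text{for } i,j\geq 1,
\]
and then $\gr(H_{i,0})=\gr(H_{0,i})=2p+(d-2-i)$ for $i\geq 1$. This yields the stated values for the options of $H_{0,0}=H(p,s)$.

Every $H_{i,j}$ other than $H_{0,0}$ has fickle options of both values among the $F^\circ+F$, so it is firm, and tame by induction. Finally, the only option of $H_{0,0}$ of value at most $1$ is the fickle position $F+F$.
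\end{proof}

\begin{lemma}
\label{lem-marker}
Let $p\geq 64$ be a power of two and let $z=2p+48$. There is a $z$-filler $F_z$, and for each $t\in[0,16)$ there is an inert cactus $M_t$ with
\[
\Delta(M_t)\cap[z,\infty)=\{z+t\}.
\]
These cacti have $O(p^2)$ vertices, and their cycles have length at most $100$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-even}, $\Delta(H(p,48))=\{1\}\cup[p,z)$. So $H(p,48)$ is inert, and $F_z=F_p+H(p,48)+\nim{1}$ is a $z$-filler. Its longest cycle has length $100$.

To build $M_t$, start from $H(p,1)$, for which $\Delta=\{1\}\cup[p,2p)\cup\{2p+1\}$.
\begin{itemize}
\item If $t$ is odd, apply $Q_{16+(t\oplus 1)}$ and then $Q_{32}$.
\item If $t$ is even, apply $Q_2$, then $Q_{16+(t\oplus 2)}$, and then $Q_{32}$.
\end{itemize}
Lemma~\ref{lem-shift} applies at each step with $k=p$, because $D(2)=\{2,3\}$ and $D(x)\subseteq[1,32)$ for $x<32$. A step $Q_x$ preserves $[p,2p)$ and changes the largest element of $\Delta$ by $\oplus\,x\oplus 1$. In both cases we end with a tame and fickle cactus such that
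\[
\Delta(M_t)=\{1\}\cup[32,64)\cup[p,2p)\cup\{2p+48+t\}.\qedhere
\]
\end{proof}

\subsection{The two components of the reduction}

A position is \emph{anchored} if it can be written as $Y_1+Y_2$ with $\gr(Y_1)\geq 16$. Its total value may still be small. To control sizes, define the \emph{weight} $w(X)$ as the sum of $k/128$ over the powers of two $k\geq 128$ such that $\Delta(X)$ meets $[k,2k)$. Note that $w(X+Y)\leq w(X)+w(Y)$.

\begin{proposition}
\label{prop-realize}
Let $R$ be a tame and firm rooted cactus, and let $T$ be a set such that $T\cup\{\gr(R)\}$ is a proper subset of $[0,16)$. There is a tame and firm rooted cactus $K=K(R,T)$ such that:
\begin{enumerate}
\item[(i)] the main option of $K$ is the sum of $R$ and a padding of value $0$;
\item[(ii)] all the secondary options are anchored, and the set of their values below $16$ is exactly $T$;
\item[(iii)] $\gr(K)=\mex(T\cup\{\gr(R)\})$ and $w(K)=w(R)+1$.
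\end{enumerate}
Given $R$, $T$, $\gr(R)$ and $w(R)$, it is built in polynomial time by adding $O((w(R)+1)^2)$ vertices to one copy of $R$. The new cycles have length at most $100$.
\end{proposition}

\begin{proof}
Let $p\geq 64$ be the least power of two such that $\Delta(R)\cap[2p,4p)=\emptyset$. Then $p/64$ is the lowest power of two missing from the binary expansion of $w(R)$, so $p\leq 64(w(R)+1)$. Take $z$, $F_z$ and the $M_t$ from Lemma~\ref{lem-marker}. Write $g=\gr(R)$, and set
\[
A=R+\sum_{t\in T}\big(M_{t\oplus g}+M_{t\oplus g}\big),\qquad K=Q_z(A).
\]
Item (i) and the bounds on the size and on the cycles are immediate.

Put $Z=\Delta(R)\cap[4p,\infty)$. Since $z$ is a multiple of $16$ and $\gr(A)=g<16$, in Lemma~\ref{lem-square} we have
\[
\Sigma=[0,z)\cup(z+T)\cup(Z\oplus g),\qquad y=z+\mex T<z+16 .
\]
Both $z$ and $y$ exceed $16$, so the secondary options are anchored. Moreover, $[0,z)\oplus y=D(z)=[16,64)\cup[2p,4p)$. The set of values of the secondary options is therefore
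\[
T\cup[16,64)\cup[2p,4p)\cup(Z\oplus g\oplus z).
\]
This proves (ii) and the formula for $\gr(K)$. All the options of $K$ are tame and firm, hence so is $K$.

Finally, let $k\geq 128$ be a power of two. The set $\Delta(K)$ misses $[k,2k)$ if $k<2p$, and meets it if $k=2p$. If $k>2p$, it meets $[k,2k)$ exactly when $\Delta(R)$ does. By the choice of $p$, this adds $1$ to the binary number $w(R)$.
\end{proof}

The weight only increases by one, so the construction can be iterated polynomially many times. The second component, which we call the \emph{referee}, is the only summand of the reduction that is not tame.

\begin{proposition}
\label{prop-referee}
For every power of two $\Omega\geq 32$, there is a rooted cactus $W$ whose options are all tame, and such that:
\begin{enumerate}
\item[(i)] the main option of $W$ is fickle, of value $1$;
\item[(ii)] the secondary options are firm, and their set of values is $\{1,3\}\cup[16,\Omega)$.
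\end{enumerate}
It has $O(\Omega^2)$ vertices, and its cycles have length at most $63$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem-even} and~\ref{lem-shift}, $Q_2(H(8,1))$ is tame and fickle, with $\Delta=\{1,2,3\}\cup[8,16)\cup\{18\}$. Let $A$ be the sum of this cactus, of $F_{17}$, of the $B_k$ with $32\leq k<\Omega$, and of a copy of $\nim{1}$ if this is needed to get $\gr(A)=1$. Then $A$ is tame and fickle, and $\Delta(A)=[1,17)\cup\{18\}\cup[32,\Omega)$. Set $W=Q_{16}(A)$. Lemma~\ref{lem-square} applies with $\Sigma=[0,16)\cup\{17,19\}\cup[32,\Omega)$ and $y=16$, and gives the result.
\end{proof}

\section{A scheduling game}
\label{sec-scheduling}

An instance of \SCH is a nonempty collection of \emph{jobs}, each of which is a nonempty sequence of \emph{tasks}. Every task has a \emph{label}, and a set of labels that it \emph{blocks}. In a \emph{state} of the game, each job is either finished or has a current task, which is \emph{waiting} or \emph{open}. Initially, the first task of every job is waiting.

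A move either opens a waiting task or closes an open task. When a task is closed, the next task of its job becomes waiting; if there is none, the job is finished. A state is \emph{legal} if:
\begin{itemize}
\item all the open tasks have the same label, and
\item if their number is odd, then no waiting task blocks this label.
\end{itemize}
Two players, Planner and Spoiler, alternately make a move that leads to a legal state, and Planner starts. She wins if all the jobs are finished, and loses if she runs out of moves before that. Spoiler always faces an odd number of open tasks, so he can always close one. He may also open another task with the same label, if one is waiting.

\begin{theorem}
\label{thm-scheduling}
Deciding whether Planner wins \SCH is PSPACE-hard, even with nine labels.
\end{theorem}

\begin{proof}
We reduce from the evaluation of quantified Boolean formulas in conjunctive normal form with three literals per clause, which is PSPACE-complete~\cite{stockmeyer}. Let the variables be $x_1,\ldots,x_n$ in the order of quantification, and let there be $m$ clauses. Put $N=2n+6m$. The $k$-th literal of the $j$-th clause gets the \emph{test time} $t(j,k)=2n+6(j-1)+2k$. The test times are distinct even numbers.

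The labels are $\alpha,\beta,\sigma,\gamma$, their starred copies $\alpha^*,\beta^*,\sigma^*,\gamma^*$, and $o$. There is one job for each variable, one for each clause, and a clock.

\medskip\noindent\textbf{Variables and clauses.}
The jobs of the variable $x_i$ and of the $j$-th clause have the respective label sequences
\[
(\alpha\beta)^{2i-1}\,\sigma\,(\alpha\beta)^{N+2-2i}\qquad\text{and}\qquad(\alpha\beta)^{t(j,1)}\,\gamma .
\]
In these jobs, each task with label $\lambda$ blocks $\lambda^*$. Number the pairs $\alpha\beta$ of a variable job from $1$ to $N+1$. If the literal with test time $t$ is $x_i$, then the $\alpha$-task of pair $t$ in the job of $x_i$ also blocks $\gamma$. If this literal is $\neg x_i$, then the $\alpha$-task of pair $t+1$ in that job blocks $\gamma$. These jobs block nothing else.

\medskip\noindent\textbf{The clock.}
This job uses four kinds of tasks.
\begin{center}
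\begin{tabular}{lcl}
\hline
Task & Label & Blocked labels\\
\hline
$\mathtt{force}(\lambda)$, for $\lambda\in\{\alpha,\beta,\sigma\}$ & $\lambda^*$ & all except $\lambda$\\
$\mathtt{allow}(\lambda)$, for $\lambda\in\{\sigma,\gamma\}$ & $o$ & all except $\lambda$\\
$\mathtt{offer}$ & $\sigma$ & all\\
$\mathtt{check}$ & $\gamma^*$ & all\\
\hline
\end{tabular}
\end{center}
It consists of $N+2$ \emph{rounds}, each equal to $\mathtt{force}(\alpha)\,\mathtt{force}(\beta)$, with the following insertions:
\begin{itemize}
\item after round $2i-1$, for $1\leq i\leq n$: $\mathtt{allow}(\sigma)$ if $x_i$ is existential, and $\mathtt{offer}$ if it is universal;
\item after round $2i$, for $1\leq i\leq n$: $\mathtt{force}(\sigma)$;
\item after round $t(j,k)$: $\mathtt{allow}(\gamma)$, followed by $\mathtt{check}$ if $k=3$.
\end{itemize}
We say that a task is \emph{executed} when it is opened and then closed.

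\begin{claim}
\label{clm-clock}
Suppose that a clock task is waiting and no task is open, so that Planner is to move. Until this clock task is closed, play goes as follows.
\begin{enumerate}
\item[(i)] At $\mathtt{force}(\lambda)$, all the waiting $\lambda$-tasks are executed.
\item[(ii)] At $\mathtt{allow}(\lambda)$, with at most one waiting $\lambda$-task, this task is not executed if a waiting task of another job blocks $\lambda$. Otherwise, Planner decides whether it is executed.
\item[(iii)] At $\mathtt{offer}$, with exactly one other waiting $\sigma$-task, Spoiler decides whether this task is executed.
\item[(iv)] At $\mathtt{check}$, Planner loses if a $\gamma$-task is waiting.
\end{enumerate}
No other task is touched. Unless Planner loses in (iv), the clock task is executed, and then no task is open.
\end{claim}

\begin{proof}
If Planner opens a clock task other than $\mathtt{offer}$, then Spoiler must close it, since no other job uses its label. While $\mathtt{force}(\lambda)$ or $\mathtt{allow}(\lambda)$ is waiting, the only tasks of other jobs that she can open have label $\lambda$, and Spoiler has to answer with the same label. This gives (ii), as no other job blocks $o$.

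In (i), no waiting task blocks $\lambda$, so all moves on $\lambda$-tasks are legal. The clock task can be opened exactly when no $\lambda$-task is open or waiting. No variable or clause job has two consecutive tasks with the same label, so each of them advances by at most one task.

In (iii), the only move of Planner is to open $\mathtt{offer}$. Spoiler either closes it or opens the other $\sigma$-task. In the second case Planner cannot close $\mathtt{offer}$, because the next clock task is $\mathtt{force}(\alpha)$, which blocks $\sigma$. Her only legal move is to close the other $\sigma$-task, and then Spoiler must close $\mathtt{offer}$.

In (iv), Planner can only open $\mathtt{check}$, and this is legal exactly when no $\gamma$-task is waiting.
\end{proof}

We now follow the clock using Claim~\ref{clm-clock}. After round $2i-1$, the job of $x_i$ is the only variable job waiting at $\sigma$. Declare $x_i$ true if this task is executed before round $2i$, and false otherwise. Planner makes this choice if $x_i$ is existential, and Spoiler makes it if $x_i$ is universal. If $x_i$ is false, then its job misses round $2i$, and its $\sigma$-task is executed just after that round.

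Hence, after a round $t$ with $2n<t\leq N$, the job of $x_i$ waits at the $\alpha$-task of pair $t+1$ if $x_i$ is true, and of pair $t$ if $x_i$ is false. The sets $\{t,t+1\}$ for the different test times $t$ are disjoint. So, after round $t(j,k)$, some variable job blocks $\gamma$ if and only if the $k$-th literal of the $j$-th clause is false.

The $\gamma$-task of the $j$-th clause starts waiting in round $t(j,1)$, and it is the only waiting $\gamma$-task until the next $\mathtt{check}$. Planner can thus pass this $\mathtt{check}$ if and only if the clause has a true literal. If she passes all of them, then every job is finished by the end of round $N+2$. The variables are chosen in the order of quantification, so Planner wins if and only if the formula is true.
\end{proof}

\section{Hardness on cacti}
\label{sec-hardness}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
A play has at most as many moves as the graph has vertices, so the problem is in PSPACE. For hardness, take an instance of \SCH with nine labels, and identify the labels with the integers $4,\ldots,12$. We first encode the jobs, then show that the referee enforces the rules, and finally remove the root.

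\medskip\noindent\textbf{The construction.}
For a task $\tau$, let $\ell(\tau)$ be its label, and let $\Free(\tau)$ be the set of labels that it does not block. Going backwards through each job, use Proposition~\ref{prop-realize} to define
\begin{align*}
\Next(\tau)&=\begin{cases}\Wait(\tau^+)&\text{if $\tau$ is followed by a task $\tau^+$,}\\ \nim{2}+\nim{2}&\text{if $\tau$ is the last task of its job,}\end{cases}\\
\Open(\tau)&=K\big(\Next(\tau),\,[1,16)\setminus\{\ell(\tau)\}\big),\\
\Wait(\tau)&=K\big(\Open(\tau),\,[1,16)\setminus\Free(\tau)\big).
\end{align*}
Inductively, all these cacti are tame and firm, with $\gr(\Next(\tau))=\gr(\Wait(\tau))=0$ and $\gr(\Open(\tau))=\ell(\tau)$. Let $X$ be the sum of the $\Wait(\tau)$ over the first tasks of the jobs, and let $K_0=K(X,\{0\})$, which has value $1$.

Let $\Omega\geq 32$ be the least power of two that is at least the number of vertices of $K_0$, and let $W$ be the referee of Proposition~\ref{prop-referee}. Put $A=W+K_0$. The graph $G$ is obtained from $A$ as in Lemma~\ref{lem-root}, where $L$ is the least \emph{odd} integer allowed by that lemma.

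Each application of Proposition~\ref{prop-realize} adds one to the weight, and $w(\nim{2}+\nim{2})=0$. So the weights are at most linear in the number of tasks. They are also known during the construction, since the weight of a sum is the bitwise OR of the weights. Hence $G$ is built in polynomial time. It is a connected cactus whose cycles have length at most $100$.

\medskip\noindent\textbf{The effect of the referee.}
Let $\mathcal{Y}$ be the class of tame positions from which only values below $\Omega$ can be reached, their own value included. It is closed under taking options and, as $\Omega$ is a power of two, under sums. It is closed under deleting a summand, since that summand can be played to the end. It contains $K_0$ and the heaps $\nim{c}$ with $c<\Omega$. All the positions that we add to $W$ below lie in $\mathcal{Y}$.

Call $Y\in\mathcal{Y}$ \emph{good} if $W+Y$ is \oP. Call it \emph{rejected} if it is fickle or if $\gr(Y)\in\{1,3\}\cup[16,\Omega)$.

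\begin{claim}
\label{clm-good}
A position $Y\in\mathcal{Y}$ is good if and only if it is not rejected and has no good option.
\end{claim}

\begin{proof}
Since $W$ is not terminal, it suffices to show that some $W'+Y$ is \oP exactly when $Y$ is rejected. These sums are tame, so we can use Lemma~\ref{lem-tame}. If $Y$ is firm, then $W'+Y$ is \oP if and only if $\gr(W')=\gr(Y)$, as required. If $Y$ is fickle of value $0$, then the main option of $W$ gives a fickle sum of value $1$. If $Y$ is fickle of value $1$, then a secondary option of value $1$ gives a firm sum of value $0$.
\end{proof}

\begin{claim}
\label{clm-anchor}
An anchored position $Y\in\mathcal{Y}$ is good if and only if $\gr(Y)=0$.
\end{claim}

\begin{proof}
We use induction on $Y$, which is firm. If $\gr(Y)\geq 16$, then $Y$ is rejected. Suppose that $\gr(Y)<16$. The options of value at least $16$ are rejected. Any other move changes only the four lowest bits of the value of a summand, and thus leads to an anchored position. By induction, the good options of $Y$ are exactly those of value $0$. Such an option exists if and only if $\gr(Y)\neq 0$, and we conclude with Claim~\ref{clm-good}.
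\end{proof}

Consequently, each job can veto a prescribed set of values of the whole position.

\begin{claim}
\label{clm-veto}
A position $Y\in\mathcal{Y}$ is not good if it has a summand $\Wait(\tau)$ and $\gr(Y)\notin\{0\}\cup\Free(\tau)$, or if it has a summand $\Open(\tau)$ and $\gr(Y)\notin\{0,\ell(\tau)\}$. If instead $\gr(Y)$ lies in the indicated set, then no secondary option of that summand gives a good option of $Y$.
\end{claim}

\begin{proof}
We may assume that $\gr(Y)<16$, since otherwise $Y$ is rejected. Let $R$ be the summand. By Claim~\ref{clm-anchor}, a secondary option of $R$ gives a good option of $Y$ if and only if its value is $\gr(Y)\oplus\gr(R)$. By Proposition~\ref{prop-realize}(ii), such an option of $\Wait(\tau)$ exists exactly when $\gr(Y)\notin\{0\}\cup\Free(\tau)$. For $\Open(\tau)$, it exists exactly when $\gr(Y)\oplus\ell(\tau)\notin\{0,\ell(\tau)\}$, that is, when $\gr(Y)\notin\{0,\ell(\tau)\}$.
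\end{proof}

\noindent\textbf{The simulation.}
A position $Y\in\mathcal{Y}$ \emph{represents} a state of \SCH if it is the sum of a padding of value $0$ and of one position for each job. This position is $\Wait(\tau)$ or $\Open(\tau)$, according to the status of the current task $\tau$, and it is $\nim{2}+\nim{2}$ if the job is finished. Then $\gr(Y)$ is the XOR of the labels of the open tasks.

\begin{claim}
\label{clm-simulation}
Let $Y$ represent a legal state. Then $Y$ is good if and only if the player whose turn it is in that state loses \SCH.
\end{claim}

\begin{proof}
We use induction on the number of moves needed to finish all the jobs. By Lemma~\ref{lem-odd}, we may delete from the padding the summands that are rooted odd cycles. What remains of it is an inert cactus $I$ of value $0$.

Suppose first that all the jobs are finished, so that it is Planner's turn and she has won. Let $Y_j$ be the sum of $I$ and $j$ copies of $\nim{2}$. The position $Y_0$ is fickle, hence not good. For $j\geq 1$, the position $Y_j$ is firm of value $0$ or $2$, hence not rejected. Apart from $Y_{j-1}$, all its options have value $1$, $3$ or at least $16$, and are rejected. By Claim~\ref{clm-good}, $Y_j$ is good exactly when $j$ is odd. Here $j$ is twice the number of jobs, so $Y$ is not good, as required.

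Suppose now that some job is unfinished. Then $Y$ is firm and its value is $0$ or a label, so it is not rejected. We go through its options.
\begin{itemize}
\item \emph{Secondary options of a summand $\Wait(\tau)$ or $\Open(\tau)$.} As the state is legal, $\gr(Y)$ is either $0$ or the common label of the open tasks, which in that case no waiting task blocks. By Claim~\ref{clm-veto}, these options are not good.

\item \emph{Moves in $I$ or in a heap $\nim{2}$.} Such a move either leads to a rejected position of value at least $16$, or changes the value by $\oplus\,\delta$ with $\delta\in\{1,2,3\}$. Consider the second case, and recall that labels are at least $4$. If a task $\tau$ is open, then the new value is neither $0$ nor $\ell(\tau)$. If no task is open, then some task is waiting, and the new value $\delta$ is neither $0$ nor a label. By Claim~\ref{clm-veto}, the option is not good.

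\item \emph{Main options.} By Proposition~\ref{prop-realize}(i), they represent exactly the states obtained by opening or closing one task. Suppose that the new state is illegal. One possibility is that a task with label $\ell'$ was opened while tasks with label $\ell\neq\ell'$ were open. The new value is then $\ell'$ or $\ell\oplus\ell'$, which is not in $\{0,\ell\}$. The other possibility is that the new value is a label blocked by a waiting task. In both cases the option is not good, by Claim~\ref{clm-veto}.
\end{itemize}
So only the options that correspond to legal moves of \SCH can be good. By induction, such an option is good exactly when the move is winning. Claim~\ref{clm-good} concludes the proof, including when there is no legal move.
\end{proof}

\noindent\textbf{Removing the root.}
It remains to count the mis\`ere values of $A=W+K_0$ and of its options. Let $J=\{0,2\}\cup[16,\Omega)$, a set of even size.
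\begin{itemize}
\item An option $W'+K_0$ is tame and firm, so its mis\`ere value is $\gr(W')\oplus 1$. These mis\`ere values form exactly the set $J$.

\item Let $K_0'$ be a secondary option of $K_0$, and let $c=\gr(K_0')$, which lies in $\{0\}\cup[16,\Omega)$. The position $K_0'+\nim{c}$ is anchored of value $0$, hence good. So $\mg(W+K_0')=c\in J$.

\item Let $Y$ be the main option of $K_0$. It represents the initial state. The position $Y+\nim{c}$ is rejected for $c\in[16,\Omega)$, and it is not good for $c=2$ by Claim~\ref{clm-veto}. So $\mg(W+Y)$ lies in $J$ if and only if it equals $0$, that is, if and only if $Y$ is good. By Claim~\ref{clm-simulation}, this happens exactly when Planner loses.
\end{itemize}
The mis\`ere value of $A$ differs from those of its options. In Lemma~\ref{lem-root}, we therefore have $\mu=|J|+1$ if Planner loses, and $\mu=|J|+2$ if she wins. Since $L$ is odd and $|J|$ is even, the first player wins the avoidance game on $G$ if and only if Planner wins \SCH. Theorem~\ref{thm-scheduling} completes the proof.
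\end{proof}

\section{Future research}

A cactus whose cycles are triangles is a block graph. So, assuming $\mathrm{P}\neq\mathrm{PSPACE}$, the least bound on the cycle lengths for which the avoidance game on connected cacti is PSPACE-complete lies between $4$ and $100$. We did not try to optimize the upper bound. Reaching $4$ seems to need a new idea, since our fillers rely on odd cycles having no effect on outcomes.

Our cacti also have many cycles. The complexity of the avoidance game on cacti with a fixed number of cycles is a natural next question. It amounts to understanding how a bounded number of wild summands interact with the tame positions that come from trees.

\begin{thebibliography}{99}

\bibitem{fun}
S.~N. Ara\'ujo, F.~Benevides, N.~Martins, N.~Nisse and R.~Sampaio.
The closed hull game and the closed interval game.
In \emph{FUN 2026}, LIPIcs 366, article~4, 2026.

\bibitem{araujo}
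S.~N. Ara\'ujo, J.~M. Brito, R.~Folz, R.~de~Freitas and R.~M. Sampaio.
Graph convexity impartial games: complexity and winning strategies.
\emph{Theoretical Computer Science}, 998:114534, 2024.

\bibitem{buckley}
F.~Buckley and F.~Harary.
Closed geodetic games for graphs.
\emph{Congressus Numerantium}, 47:131--138, 1985.

\bibitem{burke}
K.~Burke, M.~Ferland, S.~Huntemann and S.-H. Teng.
A tractability gap beyond nim-sums: it's hard to tell whether a bunch of superstars are losers.
arXiv:2403.04955, 2024.

\bibitem{conway}
J.~H. Conway.
\emph{On Numbers and Games}.
Academic Press, 1976.

\bibitem{costa}
E.~Costa, L.~Almeida and R.~Sampaio.
Hull games of induced path convexities in graphs.
arXiv:2609.30302, 2026.

\bibitem{dailly}
A.~Dailly, H.~Gahlawat and Z.~M. Myint.
The Closed Geodetic Game: algorithms and strategies.
arXiv preprint, 2024. Short version in \emph{IWOCA 2025}.

\bibitem{gurvich}
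V.~Gurvich and N.~B. Ho.
On tame, pet, domestic, and miserable impartial games.
arXiv:1508.06343, 2015.

\bibitem{harary}
F.~Harary.
Convexity in graphs: achievement and avoidance games.
\emph{Annals of Discrete Mathematics}, 20:323, 1984.

\bibitem{morris}
F.~L. Morris.
Playing disjunctive sums is polynomial space complete.
\emph{International Journal of Game Theory}, 10:195--205, 1981.

\bibitem{renault}
G.~Renault and S.~Schmidt.
On the complexity of the mis\`ere version of three games played on graphs.
\emph{Theoretical Computer Science}, 595:159--167, 2015.

\bibitem{siegel}
A.~N. Siegel.
\emph{Combinatorial Game Theory}.
American Mathematical Society, 2013.

\bibitem{stockmeyer}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{STOC 1973}, pages 1--9, 1973.

\end{thebibliography}

\end{document}
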